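# Three jumps in the error density can beat the root-n rate in fully nonparametric transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\Lambda(Y)=m(X)+\varepsilon$, in which the increasing transformation $\Lambda$, the regression function $m$ and the law of the independent error $\varepsilon$ are all unknown. The available estimators of $\Lambda$ converge at rate $n^{-1/2}$. We determine how far this rate can be improved when the error lies in a bounded interval, on which its density is piecewise Lipschitz and bounded away from zero. If the density jumps only at the two endpoints, no estimator is faster than $n^{-1/2}$ in the minimax sense. Suppose that there is a third jump whose position satisfies a Diophantine condition, as almost every position does. Suppose also that $X$ has a positive Lipschitz density on a cube, and that $m$ is sufficiently smooth and increases along one coordinate by more than the length of the error support. Then the minimax rate, in supremum norm on an interior interval, is exactly $(\log n/n)^{2/3}$. This holds in every dimension and requires no smoothness of $\Lambda$ beyond continuity. When $m(X)$ has a bounded density, no error density of bounded variation allows a better rate.

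*Keywords:* Change surface, Diophantine approximation, Minimax rate, Nonparametric transformation, Ranks.

## 1. Introduction

Since Box and Cox (1964), a response has often been transformed in order to obtain a regression model with an additive, independent error:
$$\Lambda(Y)=m(X)+\varepsilon. \tag{1.1}$$
Linton et al. (2008) treat a parametric $\Lambda$ with a nonparametric $m$. Horowitz (1996) and Chen (2002) estimate a nonparametric $\Lambda$ at rate $n^{-1/2}$ when $m$ is linear.

Chiappori et al. (2015) obtained the same rate when both functions are nonparametric. Colling and Van Keilegom (2019) did so after replacing the responses by their ranks, which avoids smoothing a skewed variable. Their estimator is used for specification testing by Kloodt et al. (2021), and Kloodt (2020) considers heteroscedastic errors. To our knowledge, no rate faster than $n^{-1/2}$ has been obtained for a nonparametric $\Lambda$.

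The theory of Colling and Van Keilegom (2019) assumes a smooth joint density. Their simulations, however, use a truncated normal error, whose density has two jumps. In a parametric location model, one jump improves the rate to $n^{-1}$ (Ibragimov and Has'minskii, 1981). We ask whether jumps also help when the whole transformation is unknown. For bounded errors, under the assumptions of Section 5.1, the answer has three parts.

1. Two jumps do not break the $n^{-1/2}$ barrier. Neither do three, if their spacings have a rational ratio or if the range of $m$ is shorter than the error support.
2. Three jumps in Diophantine position give the rate $(\log n/n)^{2/3}$, if $m$ is sufficiently smooth and rises along one coordinate by more than the length of the error support. The transformation can be any continuous, strictly increasing function.
3. This rate cannot be improved, even if $m$ and the laws of $X$ and $\varepsilon$ are known and $\Lambda$ has two bounded derivatives.

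The closest methods come from boundary estimation. A twice differentiable planar boundary can be estimated uniformly at rate $(\log n/n)^{2/3}$ (Korostelev and Tsybakov, 1993). For a boundary that is only monotone, the exponent is $1/2$ (Korostelev et al., 1995). For $d=1$ our discontinuity curves are only monotone, and it is the rank transformation that restores the exponent $2/3$. Neumeyer et al. (2020) prove consistency for a parametric transformation in boundary regression.

We borrow two further ideas. Correcting a boundary estimator by counting nearby observations is the approach of Reiß and Selk (2017). Diophantine conditions govern minimax rates in the deconvolution problem of Johnstone and Raimondo (2004), and here they remove a periodic ambiguity. A similar ambiguity occurs in duration models with a discrete regressor (Abbring and Ridder, 2015). Our condition on the range of $m$ is the length condition in the periodicity theorem of Fine and Wilf (1965).

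Section 2 explains the main idea and Section 3 shows what the jumps identify. The estimator is defined in Section 4, and the assumptions and results are stated in Section 5. Section 6 gives examples and Section 7 contains the proofs.

## 2. Main idea of the estimation procedure

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from (1.1), with $X\in\chi=[0,1]^d$ and $E\varepsilon=0$. Location and scale are fixed by $\Lambda(0)=0$ and $\Lambda(1)=1$. The loss is
$$\|\widehat\Lambda-\Lambda\|_\infty=\sup_{0\le y\le1}|\widehat\Lambda(y)-\Lambda(y)|.$$
Put
$$Z_i=\Lambda(Y_i),\qquad V_i=F_Y(Y_i),\qquad U_i=\widehat F_Y(Y_i),\qquad Q=F_Z^{-1},$$
where $\widehat F_Y$ is the empirical distribution function. Then $Z_i=Q(V_i)$.

The function $Q$ does not depend on $\Lambda$. It has a Lipschitz derivative in the interior, because $f_Z$ is the convolution of a bounded density with a density of bounded variation. The ranks $U_i$ approximate the $V_i$ only to order $n^{-1/2}$. Within a window of length $h$, however, the differences $U_i-V_i$ are constant up to $(h\log n/n)^{1/2}$. In such a window, $Z_i$ is therefore an affine function of $U_i$ up to an error of order $h^2+(h\log n/n)^{1/2}$.

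A jump of $f_\varepsilon$ produces a jump in the density of $X_i$ given $Y_i$. If $m$ were known, the $nh$ observations in the window would locate this jump, and hence the affine function, to order $\log n/(nh)$. The three errors coincide for
$$h=(\log n/n)^{1/3},\qquad \delta=\delta_n=h^2 .$$
It remains to recover $m$, up to an affine map, with accuracy $\delta$. This is where the third jump is needed.

## 3. Identification from the jump surfaces

Let $e_1<\dots<e_J$ be the jump points of $f_\varepsilon$. Put $L=e_J-e_1$ and $\alpha_j=(e_j-e_1)/L$. Write $x=(x_1,w)$ and $X_i=(X_{i1},W_i)$. When $d=1$, the variable $w$ is absent, and a cube of values of $w$ is a point of volume one.

The density of $(X,V)$, which is also the conditional density of $X$ given $V=v$, is
$$p(x\mid v)=f_X(x)\,f_\varepsilon\{Q(v)-m(x)\}\,Q'(v). \tag{3.1}$$
It is discontinuous on the surfaces $v=\tau_j(x)$, and its jump in the direction of increasing $x_1$ is $\lambda_j(x)$, where
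$$\tau_j(x)=F_Z\{m(x)+e_j\},\qquad \lambda_j(x)=\frac{f_X(x)\{f_\varepsilon(e_j-)-f_\varepsilon(e_j+)\}}{f_Z\{m(x)+e_j\}}.$$
For small $\theta\ge0$, define
$$M(\theta)=\big[\max_w m(\theta,w),\ \min_w m(1-\theta,w)\big],\qquad I_j(\theta)=F_Z\{M(\theta)+e_j\}.$$
For $t\in M(0)$, let $\zeta(t,w)$ solve $m(\zeta,w)=t$. For $v\in I_j(\theta)$, the $j$th surface is the graph
$$x_1=\xi_j(v,w):=\zeta\{Q(v)-e_j,w\}\in[\theta,1-\theta].$$

The quantity $m\{\xi_j(v,w),w\}+e_j$ depends on neither $j$ nor $w$. The next theorem implies that a smooth function which almost has this property is almost an affine function of $m$. Its conditions and the constants $B,\beta,\nu$ are those of Section 5.1.

**Theorem 3.1.** *Assume (A2) and (A6). Let $M$ be a closed interval with $L+1/(2B)\le|M|\le2B$. Let $\|\phi\|_{C^\beta(M)}\le B'$, $a_1,\dots,a_J\in[-B,B]$ and $0<\omega\le1$. Suppose that*
$$|\phi(z-e_j)+a_j-\phi(z-e_k)-a_k|\le\omega \tag{3.2}$$
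*for all $j,k,z$ such that both arguments lie in $M$. Then, with $A=(a_J-a_1)/L$ and some $A_0\in\mathbb R$,*
$$\sup_{t\in M}|\phi(t)-At-A_0|\le C\omega^{\beta/(\beta+\nu)},$$
*where $C$ depends only on $B,B',\beta,\nu$.*

## 4. Definition of the estimator

Set
$$\eta=\frac1{20B^2},\quad \kappa=\frac1{\log n},\quad r=\delta^{1/(2d+2)},\quad s=\delta^{(\beta+\nu)/\beta^2},\quad b=\delta s^{1-d}\log n .$$
Split $\{1,\dots,n\}$ into four fixed sets $\mathcal S_1,\dots,\mathcal S_4$, each of size at least $\lfloor n/4\rfloor$. The ranks are always computed from the full sample.

A *block* is a set of consecutive points of $\{1/n,\dots,1\}$. Its length is its cardinality divided by $n$. Partition $[0,1]^{d-1}$ into equal cubes with side in $[s,2s]$. We write "ave" for an average, and call a number a *grid value* if it lies in $n^{-1}\mathbb Z\cap[-n,n]$.

**Step 1: a rough fit.** Consider all triples $(f_X,f_\varepsilon,m)$ satisfying (A1)–(A3) and (A5). Choose one that minimizes the largest difference, over boxes, between its law of $(X,V)$ and the empirical law of $(X_i,U_i)$, $i\in\mathcal S_1$. Denote the corresponding objects of Section 3 by $\widetilde\tau_j,\widetilde\lambda_j,\widetilde I_j,\widetilde\xi_j$.

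Steps 2 and 4 use the following operation. Let $H(t)=1_{\{0<t\le\kappa\}}-1_{\{-\kappa<t\le0\}}$. Take a block $K$, a cube $G$, a subsample $\mathcal S$ and a finite family $\mathcal L$ of functions on $K\times G$. To *fit surface $j$* is to maximize
$$\operatorname{sign}(\widetilde\lambda_j)\sum_{i\in\mathcal S:\,U_i\in K}1_{\{W_i\in G\}}\,H\{X_{i1}-\ell(U_i,W_i)\} \tag{4.1}$$
over those $\ell\in\mathcal L$ with $|\ell-\widetilde\xi_j|\le\kappa/2$ on $K\times G$. We call such $\ell$ *admissible*. The sign of $\widetilde\lambda_j$ does not depend on $x$.

**Step 2: pilot surfaces.** For each $j$, divide the ranks in $\widetilde I_j(2\eta)$ into blocks with length in $[h,2h]$. On each product of a block and a cube, fit surface $j$ using $\mathcal S_2$. The family consists of the polynomials of degree at most one in $u$ and less than $\beta$ in $w$, whose coefficients are grid values. Call the resulting piecewise polynomial $\widehat\xi_j$.

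**Step 3: the regression function.** Let $D(t)=1_{\{b<|t|\le2b\}}-1_{\{|t|\le b\}}$. For a function $\mu$ on $\chi$, a cube $G$ and an index $i\in\mathcal S_3$ with $U_i\in\widetilde I_j(2\eta)$, put
$$\mu^*_{ijG}=\operatorname*{ave}_{w\in G}\mu\{\widehat\xi_j(U_i,w),w\}+\frac{1_{\{W_i\in G\}}}{|G|}\,\frac{\partial_1\mu(X_i)}{\widetilde\lambda_j(X_i)}\,D\{X_{i1}-\widehat\xi_j(U_i,W_i)\}. \tag{4.2}$$
The second term removes the first-order bias caused by the pilot.

For each pair $(j,k)$, including $j=k$, divide the ranks in $\widetilde I_j(2\eta)\cap\widetilde I_k(2\eta)$ into blocks $K$ with length in $[s,2s]$. Let $(\widehat\mu,\widehat a)$ minimize
$$\max_{j,k,K,G,G'}\Big|\operatorname*{ave}_{i\in\mathcal S_3:\,U_i\in K}(\mu^*_{ijG}-\mu^*_{ikG'})+a_j-a_k\Big| \tag{4.3}$$
over functions $\mu$ satisfying (A3) and vectors $a\in[-B,B]^J$ with $a_J-a_1\ge1/B$.

**Step 4: the transformation.** For $j\in\{1,J\}$, divide the ranks in $\widetilde I_j(4\eta)$ into blocks with length in $[h,2h]$. On each block, fit surface $j$ using $\mathcal S_4$ and $G=[0,1]^{d-1}$. The family consists of the solutions $\ell_\gamma$, when they exist, of
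$$\widehat\mu\{\ell_\gamma(u,w),w\}=\gamma(u),$$
where $\gamma$ is affine and its coefficients are grid values. This gives a piecewise affine function $\widehat\gamma_j$.

Choose a rank $u_0\in\widetilde I_1(4\eta)\cap\widetilde I_J(4\eta)$. Put $\widehat\gamma=\widehat\gamma_j-\widehat\gamma_j(u_0)$ on $\widetilde I_j(4\eta)$, taking $j=1$ on the overlap. The estimator is
$$\widehat\Lambda(y)=\frac{\widehat\gamma\{\widehat F_Y(y)\}-\widehat\gamma\{\widehat F_Y(0)\}}{\widehat\gamma\{\widehat F_Y(1)\}-\widehat\gamma\{\widehat F_Y(0)\}}. \tag{4.4}$$

The minimizations in Steps 1 and 3 are carried out to within $1/n$ over countable dense sets, which ensures measurability. If any step is undefined, we set $\widehat\Lambda=0$.

## 5. Asymptotic results

### 5.1. Notations and assumptions

Fix integers $d\ge1$, $J\ge2$, $\beta\ge2$ and real numbers $B\ge2$, $\nu\ge1$. The $C^\beta$ norm is the largest supremum norm of a partial derivative of order at most $\beta$. For real $t$, $\|t\|$ is the distance from $t$ to $\mathbb Z$. Put $m_-=\max_w m(0,w)$ and $m_+=\min_w m(1,w)$.

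**(A1)** $X$ is independent of $\varepsilon$. Its density on $\chi$ is $B$-Lipschitz and takes values in $[1/B,B]$.

**(A2)** The density $f_\varepsilon$ vanishes outside $[e_1,e_J]\subset[-B,B]$. Each interval $(e_j,e_{j+1})$ has length at least $1/B$, and on it $f_\varepsilon$ is $B$-Lipschitz with values in $[1/B,B]$. Moreover, $|f_\varepsilon(e_j+)-f_\varepsilon(e_j-)|\ge1/B$ for every $j$.

**(A3)** $\|m\|_{C^\beta}\le B$ and $\partial_1m\ge1/B$.

**(A4)** $\Lambda$ is an increasing homeomorphism of $\mathbb R$ that fixes $0$ and $1$. Moreover, $m_-+e_1\le-1/B$ and $m_++e_J\ge1+1/B$.

**(A5)** $m_+-m_-\ge L+1/B$.

**(A6)** For some $1<j<J$, we have $\|q\alpha_j\|\ge q^{-\nu}/B$ for all integers $q\ge1$.

The inequalities in (A4) keep $[0,1]$ inside the support of $Y$. Condition (A6) requires $J\ge3$. For any $\nu>1$, the Borel–Cantelli lemma shows that almost every $\alpha_j$ satisfies it for some $B$. Quadratic irrationals satisfy it with $\nu=1$.

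Let $\mathcal P$ be the set of models satisfying (A1)–(A6).

### 5.2. Main theorems

**Theorem 5.1.** *(i) Let $\beta\ge2(d+1)(d+\nu)$. There is a constant $C$, depending only on $d,J,\beta,B,\nu$, such that the estimator (4.4) satisfies*
$$\sup_{P\in\mathcal P}P\big\{\|\widehat\Lambda-\Lambda\|_\infty>C(\log n/n)^{2/3}\big\}\le C/n .$$

*(ii) Suppose that $m$ is an affine function of a known $\mu$ satisfying (A3). Omit Steps 2 and 3 and take $\widehat\mu=\mu$. Then the same bound holds under (A1)–(A5), for all $J\ge2$ and $\beta\ge2$.*

The next theorem does not use (A1)–(A6).

**Theorem 5.2.** *Fix $m$ and the laws of the independent variables $X$ and $\varepsilon$. Suppose that $m(X)$ has a bounded density, that $f_\varepsilon$ has bounded variation, and that $P\{0<m(X)+\varepsilon<1\}>0$. Then, for some $c>0$,*
$$\inf_{\widehat\Lambda}\ \sup_{\Lambda}\ P_\Lambda\big\{\|\widehat\Lambda-\Lambda\|_\infty\ge c(\log n/n)^{2/3}\big\}\longrightarrow1 .$$
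*The supremum is over increasing homeomorphisms that fix $0$ and $1$ and satisfy $\|\Lambda-\mathrm{id}\|_{C^2}\le1$.*

Every member of $\mathcal P$ meets these hypotheses, and changing $\Lambda$ in this way does not leave $\mathcal P$. The two theorems therefore give the following.

**Corollary 5.1.** *If $\beta\ge2(d+1)(d+\nu)$ and $\mathcal P$ is nonempty, the minimax rate of convergence in probability over $\mathcal P$ is $(\log n/n)^{2/3}$.*

We now show that the third jump, the arithmetic condition and the range condition cannot be dropped. Let $P_0$ satisfy (A1)–(A4). Call $\rho$ a *lower bound at $P_0$*, for sample size $n$, if there is a model $P_1$ with two properties. First, it satisfies (A1)–(A4) with constant $2B$, and has the same $J$ and the same ratios $\alpha_j$. Second, every estimator satisfies
$$\max_{P\in\{P_0,P_1\}}P(\|\widehat\Lambda-\Lambda\|_\infty\ge\rho)\ge1/4 .$$

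**Theorem 5.3.** *Let $P_0$ satisfy (A1)–(A4). There is $c>0$, depending on $P_0$, such that the following hold for all $n$.*

*(i) For every integer $q\ge1$, a lower bound at $P_0$ is*
$$c\,\min\Big\{q^{-\beta},\ \frac1{q\sqrt n},\ \frac1{n\max_j\|q\alpha_j\|}\Big\},\qquad\text{where }1/0=\infty .$$

*(ii) The number $cn^{-1/2}$ is a lower bound at $P_0$ in each of three cases: $J=2$; all the $\alpha_j$ are rational; $J=3$ and $\max m-\min m<L$.*

Colling and Van Keilegom (2019) write $\Lambda=\Gamma\circ T$, where $T=\{F_Y-F_Y(0)\}/\{F_Y(1)-F_Y(0)\}$, and estimate both factors at rate $n^{-1/2}$. In our setting, the faster rate is available only for the composition.

**Proposition 5.1.** *Let $P_0$ satisfy (A1)–(A4). If the target $\Lambda$ is replaced by $\Gamma$ or by $T$, then $cn^{-1/2}$ is a lower bound at $P_0$, for some $c>0$ and all $n$.*

**Remark 5.1.** We do not claim that the smoothness required of $m$ in Theorem 5.1(i) is minimal, and we do not prove upper bounds matching Theorem 5.3. The estimator uses $J,\beta,B,\nu$. It is designed to establish the rate, and we do not study its computation.

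## 6. Examples

Let $d=1$ and let $X$ be uniform on $[0,1]$.

In the simulation design of Colling and Van Keilegom (2019), $m(x)=6x-3$ and the error is standard normal truncated to $[-3,3]$. Here $J=2$, so the rate $n^{-1/2}$ cannot be improved when $m$ is nonparametric.

Now take $m(x)=8x-4$ with the same error. The lower bound $n^{-1/2}$ still applies. If $m$ is known to be linear, however, Theorem 5.1(ii) gives the rate $(\log n/n)^{2/3}$. Knowing the form of $m$ thus changes the rate for $\Lambda$.

Finally, keep $m(x)=8x-4$ and treat it as unknown. Multiply the error density by two on $(e_*,3]$, then renormalize and centre it.

- For $e_*=0$, we have $\alpha_2=1/2$, and the lower bound remains $n^{-1/2}$.
- For $e_*=\sqrt2$, the ratio $\alpha_2$ is a quadratic irrational. Corollary 5.1 applies with $\nu=1$ and $\beta=8$.
- If $\alpha_2$ is a Liouville number, then for each integer $N\ge\beta$ there are infinitely many $q$ with $\|q\alpha_2\|\le q^{-N}$. At $n=q^{2N}$, Theorem 5.3(i) gives the lower bound $cn^{-1/2-1/(2N)}$. Irrationality alone therefore yields no polynomial improvement.

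## 7. Appendix: Proofs of the main results

The positive constants $c,C$ may change from line to line. In the proof of Theorem 5.1 they depend only on $d,J,\beta,B,\nu$, and we may assume that $n$ exceeds such a constant.

### 7.1. Proof of Theorem 3.1

After an affine change of variable, we may assume that $L=1$ and $M\supset[0,1+\theta]$, where $\theta=1/(4B^2)$. Let $j$ be as in (A6). Put
$$\alpha=\alpha_j,\qquad \psi(t)=\phi(t)-At,\qquad a_*=a_j-a_1-A\alpha .$$
Apply (3.2) to the pairs $(1,J)$, $(1,j)$ and $(J,j)$. Whenever the arguments lie in $M$, each of
$$\psi(t+1)-\psi(t),\qquad \psi(t+\alpha)-\psi(t)-a_*,\qquad \psi(t+\alpha-1)-\psi(t)-a_* \tag{7.1}$$
has absolute value at most $\omega$.

Choose a smooth $g\ge0$, supported in $(0,1+\theta)$, with $\sum_{l\in\mathbb Z}g(t+l)=1$. The function $\bar\psi(t)=\sum_l g(t+l)\psi(t+l)$ is 1-periodic and has bounded $C^\beta$ norm. The first bound in (7.1) gives $|\bar\psi-\psi|\le C\omega$ on $M$. Use the second bound on $[0,1-\alpha]$ and the third on $[1-\alpha,1]$. This gives
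$$|\bar\psi(t+\alpha)-\bar\psi(t)-a_*|\le C\omega\qquad\text{for all }t .$$
By Parseval's identity and $|e^{2\pi iq\alpha}-1|\ge4\|q\alpha\|$, the Fourier coefficients $c_q$ of $\bar\psi$ satisfy $\sum_{q\ne0}\|q\alpha\|^2|c_q|^2\le C\omega^2$.

By (A6), the points $q\alpha$, $0\le q\le2N$, are $cN^{-\nu}$-separated modulo one. Hence $\sum_{q=1}^{2N}\|q\alpha\|^{-2}\le CN^{2\nu}$, and the Cauchy–Schwarz inequality yields
$$\sum_{0<|q|\le2N}|c_q|\le C\omega N^\nu .$$
The de la Vallée Poussin mean of order $N$ has degree less than $2N$ and multipliers in $[0,1]$. By Jackson's theorem, it approximates $\bar\psi$ uniformly within $CN^{-\beta}$ (DeVore and Lorentz, 1993). Thus $|\bar\psi-c_0|\le C(\omega N^\nu+N^{-\beta})$. Take $N=\lceil\omega^{-1/(\beta+\nu)}\rceil$. □

### 7.2. Proof of Theorem 5.1

We first record some consequences of the assumptions. The density of $m(X)$ is at most $B^2$, and
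$$\int|f_\varepsilon(e+t)-f_\varepsilon(e)|\,de\le |t|\,\mathrm{TV}(f_\varepsilon), \tag{7.2}$$
where TV denotes total variation. Hence $f_Z$ is bounded and Lipschitz.

Let $\chi^*=\{x\in\chi:\eta/2\le x_1\le1-\eta/2\}$. By (A1) and (A3), the density of $m(X)$ is at least $c$ on a $c$-neighbourhood of $m(\chi^*)$. By (A2), it follows that $f_Z\ge c$ on a $c$-neighbourhood of $m(\chi^*)+[e_1,e_J]$. On the image of this neighbourhood under $F_Z$, the derivative $Q'$ is Lipschitz and lies in $[c,C]$.

The following therefore hold over $\chi^*$.

- The $\tau_j$ are Lipschitz, with $\partial_1\tau_j\ge c$ and $\tau_{j+1}-\tau_j\ge c$.
- The $\lambda_j$ are Lipschitz, with $c\le|\lambda_j|\le C$.
- The density (3.1) is bounded, and is Lipschitz in each region delimited by the surfaces.

These statements also hold for the triple chosen in Step 1. By the implicit function theorem, $\zeta$ has bounded $C^\beta$ norm. Finally, (A4), (A5) and the choice of $\eta$ give
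$$|M(5\eta)|\ge L+\frac1{2B},\qquad \{M(5\eta)+e_1\}\cup\{M(5\eta)+e_J\}\supset\Big[-\frac1{2B},\,1+\frac1{2B}\Big]. \tag{7.3}$$

**Lemma 7.1.** *With probability at least $1-C/n$, the following hold.*

*(a) $\max_i|U_i-V_i|\le Ch^{3/2}$, and every subinterval of $[0,1]$ containing no $V_i$ has length at most $Ch^3$.*

*(b) A block of length $t\ge h/8$ contains between $cnt$ and $nt$ ranks from each $\mathcal S_k$. The corresponding $V_i$ span an interval of length at most $Ct$.*

*(c) Let $K$ be a block of length at most $2h$ whose $V_i$ lie in some $I_j(\eta)$. Then there is an affine function $\gamma_K$ with bounded coefficients such that $|Z_i-\gamma_K(U_i)|\le C\delta$ whenever $U_i\in K$.*

*Proof.* Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and sandwich an arbitrary interval between two of these. With the stated probability, the proportion of the $V_i$ in any interval $I\subset[0,1]$ differs from $|I|$ by at most
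$$C\{(|I|h^3)^{1/2}+h^3\}.$$
This holds in each subsample and in the full sample, and it gives (a) and (b). In the setting of (c), it also gives $V_i-V_{i'}=U_i-U_{i'}+O(h^2)$. A first-order expansion of $Q$ at one of the $V_{i'}$ completes the proof. □

An affine function retains half of its largest absolute value on a quarter of an interval. By (b), every affine $\gamma$ and every block $K$ of length at least $h$ therefore satisfy
$$\max_K|\gamma|\le C\operatorname*{ave}_{i\in\mathcal S_k:\,U_i\in K}|\gamma(U_i)| . \tag{7.4}$$

**Lemma 7.2.** *With probability at least $1-C/n$, for all $j$ and all $x$ with $\eta\le x_1\le1-\eta$,*
$$|\widetilde\tau_j(x)-\tau_j(x)|+|\widetilde\lambda_j(x)-\lambda_j(x)|\le Cr .$$

*Proof.* Use the Vapnik–Chervonenkis inequality for boxes, Lemma 7.1(a) and the uniformity of $V$. They show that the criterion of Step 1 is at most $Ch^{3/2}$ at the true triple. Hence the fitted density $\widetilde p$ satisfies
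$$\Big|\int_R(\widetilde p-p)\Big|\le Ch^{3/2}\le Cr^{d+2}$$
for every box $R$. The averages of $p$ and $\widetilde p$ over a $(d+1)$-dimensional cube of side $r$ thus differ by at most $Cr$.

Fix $x$ and $j$, and choose a cube $R_x\subset\chi^*$ of side $r$ containing $x$. Over $R_x$, every surface varies in height by at most $Cr$, and the surfaces of each model are $c$-separated. We can therefore choose intervals $I^-$ and $I^+$ of length $r$, below and above $\tau_j(R_x)$ and within $Cr$ of it, such that the cubes $R_x\times I^\pm$ meet no surface of either model.

The average of $p$ over the lower cube minus its average over the upper cube is $\lambda_j(x)+O(r)$. The same is then true of $\widetilde p$. Since $|\lambda_j|\ge c$, a fitted surface, with index $j'$ say, passes between the two cubes. It is the only one that does, so
$$|\widetilde\tau_{j'}(x)-\tau_j(x)|+|\widetilde\lambda_{j'}(x)-\lambda_j(x)|\le Cr .$$
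By separation, the map $j\mapsto j'$ is strictly increasing. Both models have $J$ surfaces, so $j'=j$. □

From now on we work on the events of these two lemmas. Since $\partial_1\tau_j\ge c$, we have, for $\theta\in\{2\eta,4\eta\}$,
$$V_i\in I_j(\theta+Cr)\ \Longrightarrow\ U_i\in\widetilde I_j(\theta)\ \Longrightarrow\ V_i\in I_j(\theta-Cr). \tag{7.5}$$
Write $\xi_{ij}(w)=\xi_j(V_i,w)$. For the same reason, $|\widetilde\xi_j(U_i,w)-\xi_{ij}(w)|\le Cr$ whenever $U_i\in\widetilde I_j(2\eta)$.

In analysing a step, we condition on all the responses and on the covariates used in earlier steps. The covariates in the current subsample are then independent, with densities $p(\cdot\mid V_i)$.

**Lemma 7.3.** *Consider a fit (4.1) on a block $K\subset\widetilde I_j(2\eta)$ with length in $[h,2h]$. Suppose that $\mathcal L$ is determined by the conditioning and has at most $n^C$ elements. Suppose also that some $\ell_0\in\mathcal L$ satisfies:*

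*(a) $|\ell_0(U_i,w)-\xi_{ij}(w)|\le C\delta$ for all $U_i\in K$ and $w\in G$;*

*(b) for all $\ell\in\mathcal L$,*
$$\sup_{K\times G}|\ell-\ell_0|\le C\operatorname*{ave}_{i\in\mathcal S:\,U_i\in K}\ \operatorname*{ave}_{w\in G}|\ell-\ell_0|(U_i,w).$$

*Then, with conditional probability at least $1-n^{-3}$, the maximizer $\widehat\ell$ satisfies $|\widehat\ell(U_i,w)-\xi_{ij}(w)|\le C\delta/|G|$ for all $U_i\in K$ and $w\in G$.*

*Proof.* Fix $i$ and $w$, and abbreviate $p(t)=p(t,w\mid V_i)$ and $\xi=\xi_{ij}(w)$. Within distance $2\kappa$ of $\xi$, the function $p$ is Lipschitz apart from one jump, of size $\lambda=\lambda_j(\xi,w)$. By Lemma 7.2, $\lambda$ has the sign of $\widetilde\lambda_j$.

The function $k(x)=\operatorname{sign}(\lambda)\int H(t-x)p(t)\,dt$ has derivative
$$\operatorname{sign}(\lambda)\{p(x+\kappa)-2p(x)+p(x-\kappa)\}.$$
This equals $|\lambda|+O(\kappa)$ on $(\xi-\kappa,\xi)$ and $-|\lambda|+O(\kappa)$ on $(\xi,\xi+\kappa)$. Hence
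$$c|x-\xi|\le k(\xi)-k(x)\le C|x-\xi|\qquad\text{for }|x-\xi|<\kappa .$$

Since $r=o(\kappa)$, the function $\ell_0$ is admissible, and every admissible $\ell$ is within $\kappa$ of the true surface. Let $N(\ell)$ be the criterion (4.1) minus its value at the true surface, and put
$$\rho(\ell)=\sum_{i\in\mathcal S:\,U_i\in K}\int_G|\ell(U_i,w)-\xi_{ij}(w)|\,dw .$$
Then $-C\rho(\ell)\le EN(\ell)\le-c\rho(\ell)$. The summands of $N(\ell)$ are bounded, and their total variance is at most $C\rho(\ell)$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-3}$,
$$|N(\ell)-EN(\ell)|\le\tfrac c2\rho(\ell)+C\log n$$
for all admissible $\ell$.

Since $N(\widehat\ell)\ge N(\ell_0)$, we obtain $\rho(\widehat\ell)\le C\rho(\ell_0)+C\log n$. Divide by $|G|$ and by the number of indices, which is at least $cnh$. As $\log n/(nh)=\delta$, the conclusion follows from (a) and (b). □

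**Lemma 7.4.** *Under the conditions of Theorem 5.1(i), with probability at least $1-C/n$ there are $A\in[c,C]$ and $|A_0|\le C$ such that*
$$|\widehat\mu\{\zeta(t,w),w\}-At-A_0|\le C\delta\qquad\text{for all }t\in M(3\eta)\text{ and all }w. \tag{7.6}$$

*Proof.* The condition on $\beta$ implies
$$\frac\nu\beta+\Big(d-\frac12\Big)\frac{\beta+\nu}{\beta^2}<\frac{d+\nu}{\beta}\le\frac1{2d+2}.$$
Since $s^\beta=\delta^{1+\nu/\beta}$, this gives $\delta rs^{1/2-d}\log n=o(s^\beta)$. Using also $\min(r,s)\ge\delta^{1/4}$, we obtain
$$br+(bh^3s^{-d})^{1/2}=o(s^\beta),\qquad b\le h\le\min(r,s),\qquad h^3s^{-d}\le b. \tag{7.7}$$

*The pilot surfaces.* We verify the conditions of Lemma 7.3 in Step 2. Recall that $\xi_{ij}(w)=\zeta(Z_i-e_j,w)$. Expand $\zeta$ to first order in its first argument, and apply Lemma 7.1(c). Then replace the two coefficient functions by their Taylor polynomials in $w$, and round the coefficients to grid values. The total error is
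$$O(\delta+s^\beta+hs^{\beta-1}+1/n)=O(\delta),$$
which proves (a). Condition (b) follows from (7.4) and the equivalence of norms on polynomials of fixed degree on a cube.

There are at most $n$ fits. With probability at least $1-C/n$, therefore,
$$|\widehat\xi_j(U_i,w)-\xi_{ij}(w)|\le C\delta s^{1-d}\le b \tag{7.8}$$
for all $j$, all $w$ and all $U_i\in\widetilde I_j(2\eta)$.

*The mean of (4.2).* We have $\int D=0$. Moreover, if $|\xi-\widehat\xi|\le b$, then
$$\int D(t-\widehat\xi)\,1_{\{t>\xi\}}\,dt=\xi-\widehat\xi .$$
Near $\xi=\xi_{ij}(w)$, the function $t\mapsto\partial_1\mu(t,w)\,p(t,w\mid V_i)/\widetilde\lambda_j(t,w)$ is Lipschitz apart from one jump. By Lemma 7.2, that jump has size $\partial_1\mu(\xi,w)+O(r)$. The integral of this function against $D(t-\widehat\xi)$ is therefore
$$\partial_1\mu(\xi,w)(\xi-\widehat\xi)+O(br+b^2).$$
By Taylor's formula and (7.7), uniformly over $\mu$ satisfying (A3),
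$$E\mu^*_{ijG}=\operatorname*{ave}_{w\in G}\mu\{\xi_{ij}(w),w\}+O(s^\beta).$$

*The fluctuation of (4.2).* Fix $j$, a block $K$ of Step 3 and a cube $G$. By (7.8) and Lemma 7.1(b), the second term of (4.2) vanishes unless $X_i$ lies in a fixed set of diameter $Cs$. On that set, $\partial_1\mu$ is a polynomial of degree $\beta-2$ with bounded coefficients, plus a remainder of order $s^{\beta-1}$.

Replace $\partial_1\mu$ by a single monomial. The resulting summands are bounded by $C/|G|$ and have second moments at most $Cb/|G|$. There are at least $cns$ of them. By Bernstein's inequality and (7.7), with probability at least $1-n^{-3}$ their average differs from its mean by at most
$$C\{(bh^3s^{-d})^{1/2}+h^3s^{-d}\}\le C\min(b,s^\beta).$$
The same inequality shows that the average of $|G|^{-1}1_{\{W_i\in G\}}|D\{X_{i1}-\widehat\xi_j(U_i,W_i)\}|$ is $O(b)$, as is its mean. The Taylor remainder thus contributes $O(bs^{\beta-1})=O(s^\beta)$.

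A union bound now shows that, with probability at least $1-C/n$,
$$\operatorname*{ave}_{i\in\mathcal S_3:\,U_i\in K}\Big[\mu^*_{ijG}-\operatorname*{ave}_{w\in G}\mu\{\xi_{ij}(w),w\}\Big]=O(s^\beta), \tag{7.9}$$
simultaneously for all $j,K,G$ and all $\mu$ satisfying (A3).

*From averages to a uniform bound.* We have $m\{\xi_{ij}(w),w\}=Z_i-e_j$. By (7.9), the criterion (4.3) is therefore $O(s^\beta)$ at $\mu=m$, $a=(e_1,\dots,e_J)$. The same bound then holds at the minimizer.

Put $\phi(t,w)=\widehat\mu\{\zeta(t,w),w\}$. For fixed $j$ and $k$, define
$$R(z,w,w')=\phi(z-e_j,w)+\widehat a_j-\phi(z-e_k,w')-\widehat a_k .$$
Here $z$ ranges over the convex hull of those $Z_i$ with $U_i\in\widetilde I_j(2\eta)\cap\widetilde I_k(2\eta)$. By (7.5) and Lemma 7.1(a), this interval contains $\{M(3\eta)+e_j\}\cap\{M(3\eta)+e_k\}$, and is contained in the same set with $\eta$ in place of $3\eta$. By (7.3), the domain of $R$ is a box with sides in $[c,C]$. On it, $\|R\|_{C^\beta}\le C$.

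By (7.9), the average of $R(Z_i,w,w')$ over each triple $(K,G,G')$ is $O(s^\beta)$. By continuity, $R$ takes this average value at some point of the corresponding cell. Every point of the domain is within $Cs$ of such a point. Thus
$$\sup|R|\le Cs^\beta+Cs\sup|\nabla R|\le Cs^\beta+Cs\,(\sup|R|)^{1-1/\beta}.$$
The last step is the Landau–Kolmogorov inequality $\sup|\nabla R|\le C(\sup|R|)^{1-1/\beta}\|R\|_{C^\beta}^{1/\beta}$. It follows that $\sup|R|\le Cs^\beta$.

Apply Theorem 3.1 to $\phi(\cdot,0)$ on $M(3\eta)$, with $\omega=Cs^\beta$. Since $\omega^{\beta/(\beta+\nu)}=O(\delta)$, this proves (7.6) for $w=0$, with $A=(\widehat a_J-\widehat a_1)/L\in[c,C]$. The bound on $R$ for $j=k$ extends it to all $w$. □

**Completion of the proof.** In case (ii), (7.6) holds with zero error, because $\mu=Am+A_0$ with $A\in[B^{-2},B^2]$. We can therefore treat both cases together.

Let $K$ be a block of Step 4. By (7.5), $Z_i-e_j\in M(3\eta)$ for $U_i\in K$. By (7.6) and Lemma 7.1(c), there is an affine $\gamma_0$, with grid values as coefficients, such that
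$$\widehat\mu\{\xi_{ij}(w),w\}=A(Z_i-e_j)+A_0+O(\delta)=\gamma_0(U_i)+O(\delta). \tag{7.10}$$
We have $\xi_{ij}\in[\eta,1-\eta]$ and $1/B\le\partial_1\widehat\mu\le B$. Hence $\ell_{\gamma_0}$ exists and satisfies condition (a) of Lemma 7.3. Moreover,
$$B^{-1}|\gamma-\gamma_0|\le|\ell_\gamma-\ell_{\gamma_0}|\le B|\gamma-\gamma_0|,$$
so (7.4) gives condition (b).

Apply Lemma 7.3 with $|G|=1$, and use (7.10). With probability at least $1-C/n$,
$$\widehat\gamma_j(U_i)=A(Z_i-e_j)+A_0+O(\delta)$$
for $j\in\{1,J\}$ and all $U_i\in\widetilde I_j(4\eta)$. By (7.3) and (7.5), a common rank $u_0=U_{i_0}$ exists. Therefore
$$\widehat\gamma(U_i)=A(Z_i-Z_{i_0})+O(\delta).$$

For $y\in[0,1]$, let $Y_i$ be the largest response not exceeding $y$. Then $\widehat F_Y(y)=U_i$, and $|Z_i-\Lambda(y)|\le Ch^3$ by Lemma 7.1(a). By (7.3) and (7.5), $U_i$ belongs to the domain of $\widehat\gamma$. Hence
$$\widehat\gamma\{\widehat F_Y(y)\}=A\{\Lambda(y)-Z_{i_0}\}+O(\delta)$$
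uniformly on $[0,1]$. Substitute this in (4.4), and use $A\ge c$, $\Lambda(0)=0$ and $\Lambda(1)=1$. □

### 7.3. Proof of Theorem 5.2

The alternatives below can have different supports, so we use Hellinger affinities rather than Kullback–Leibler divergences.

By (7.2), $f_Z$ is Lipschitz. It is therefore bounded below on some subinterval of $(0,1)$. In that subinterval, choose $N\ge c/h$ disjoint cells $A_l=[z_l,z_l+h)$. Let $\psi$ be smooth and supported in $(0,1)$, with $\max|\psi|=1$. For $\theta\in\{0,1\}^N$, put
$$\Lambda_\theta(y)=y+\epsilon h^2\sum_{l=1}^N\theta_l\,\psi\{(y-z_l)/h\}.$$
For small fixed $\epsilon>0$, these functions belong to the stated class. Any two of them differ by $\epsilon\delta$ in supremum norm. An estimator with error less than $\epsilon\delta/2$ therefore recovers $\theta$.

Each $\Lambda_\theta$ maps every cell onto itself. Hence $P_\theta(Y\in A_l)$ does not depend on $\theta$, and it lies in $[ch,Ch]$. The conditional density of $Y$ given $X$ is $f_\varepsilon\{\Lambda_\theta(y)-m(X)\}\Lambda_\theta'(y)$.

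We use $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, the bounded density of $m(X)$, and (7.2). The contribution of $A_l$ to the squared Hellinger distance between $\theta_l=1$ and $\theta_l=0$ is at most
$$C\int_{A_l}E\big|f_\varepsilon\{\Lambda_\theta(y)-m(X)\}-f_\varepsilon\{y-m(X)\}\big|\,dy+C\int_{A_l}(\Lambda'_\theta-1)^2f_Z\le C\epsilon h^3 .$$
The two possible laws of an observation, given that it falls in $A_l$, thus have affinity at least $1-C\epsilon h^2$.

Give $\theta$ the uniform prior, and condition on the cell memberships, whose law does not depend on $\theta$. With probability tending to one, each cell contains at most $Cnh$ observations. The two possible joint laws in a cell then have affinity at least $\exp(-C\epsilon nh^3)=n^{-C\epsilon}$.

The Bayes error in testing between two equally likely laws is at least a quarter of their squared affinity (Tsybakov, 2009, Lemma 2.3). The cells are conditionally independent, and observations outside them carry no information on $\theta$. The largest probability of recovering all the coordinates is therefore at most
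$$\big(1-\tfrac14n^{-2C\epsilon}\big)^N .$$
This tends to zero when $2C\epsilon<1/3$. □

### 7.4. Proof of Theorem 5.3

Let $\Lambda_0$ be the transformation under $P_0$. Applying $\Lambda_0$ to the responses, we may assume that it is the identity. For a smooth function $\psi$, define
$$\Delta(\psi)=\max_j\sup_x\big|\psi\{m(x)+e_j\}-\psi\{m(x)+e_1\}\big| .$$
Put $\Psi=\mathrm{id}+\epsilon\psi$, and let $P_1$ be the model
$$\Psi(Y)=m(X)+\epsilon\psi\{m(X)+e_1\}+\varepsilon .$$
To normalize it, subtract $\Psi(0)$ and divide by $\Psi(1)-\Psi(0)$. This preserves $J$ and the $\alpha_j$. If $\epsilon\|\psi\|_{C^\beta}$ is at most a small constant, (A1)–(A4) hold with $2B$. The normalized transformation differs from the identity by at least $\epsilon\,\sigma(\psi)/2$, where
$$\sigma(\psi)=\sup_{0\le z\le1}\big|\psi(z)-\psi(0)-z\{\psi(1)-\psi(0)\}\big| .$$

Under $P_1$, given $X=x$, the variable $Y-m(x)$ has density $f_\varepsilon\{S(e)\}S'(e)$, where
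$$S(e)=e+\epsilon\big[\psi\{m(x)+e\}-\psi\{m(x)+e_1\}\big].$$
Since $S'\ge1/2$, the points $e$ and $S(e)$ can lie on opposite sides of $e_j$ only if $|e-e_j|\le2\epsilon\Delta(\psi)$. For all other $e$, either both densities vanish, or $e$ and $S(e)$ lie in one interval on which $\sqrt{f_\varepsilon}$ is Lipschitz. The squared Hellinger distance between $P_0$ and $P_1$ is therefore at most
$$C\{\epsilon^2\|\psi\|_{C^1}^2+\epsilon\Delta(\psi)\}.$$

If this is at most $1/(4n)$, the laws of the two samples are within $1/2$ in total variation. Le Cam's two-point argument then shows that
$$c\,\sigma(\psi)\min\Big\{\frac1{\|\psi\|_{C^\beta}},\ \frac1{\sqrt n\,\|\psi\|_{C^1}},\ \frac1{n\Delta(\psi)}\Big\} \tag{7.11}$$
is a lower bound at $P_0$.

For (i), take $\psi(z)=\sin(2\pi qz/L)$. Then $\|\psi\|_{C^k}\le Cq^k$ for $k\le\beta$, and $\Delta(\psi)\le2\pi\max_j\|q\alpha_j\|$. Also, $\sigma(\psi)$ is positive for each $q$, and is at least one when $q/L\ge2$. Hence $\sigma(\psi)\ge c$, and (7.11) gives (i).

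The first two cases of (ii) follow by taking $q$ to be a common denominator of the $\alpha_j$. In the third case, we may assume that $\alpha_2$ is irrational. By (7.11), it suffices to find a smooth, compactly supported $\psi$ with $\Delta(\psi)=0$ and $\sigma(\psi)>0$.

Consider the equivalence relation on $\mathbb R$ generated by $t+e_j\sim t+e_k$ for $t\in m(\chi)$. We show that its classes are finite. Suppose that two links, with distinct base points $t$ and $t'$, have a point in common. Since $|t-t'|<L$,
$$t'-t\in\{\pm\alpha_2L,\ \pm(1-\alpha_2)L\}.$$
Modulo $L$, each of these steps is a rotation by $\pm\alpha_2L$. The interval $m(\chi)$ embeds in $\mathbb R/L\mathbb Z$ and misses an open arc. Every forward orbit and every backward orbit of an irrational rotation enters that arc. Only finitely many base points can therefore be reached from a given one.

Let $\mathcal O$ be the class of $1/2$, and put $\psi=\sum_{z\in\mathcal O}\psi_0(\cdot-z)$. Here $\psi_0$ is a nonzero smooth bump, narrow enough for the translates to have disjoint supports. We also take its radius smaller than $1/2$, and smaller than every nonzero distance from a point $z-e_j$, $z\in\mathcal O$, to $m(\chi)$.

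Suppose that $t\in m(\chi)$ and that $t+e_j$ lies in the bump centred at $z$. Then $z-e_j\in m(\chi)$, so $z-e_j+e_k\in\mathcal O$ for every $k$. It follows that $\psi(t+e_k)=\psi(t+e_j)$. Hence $\Delta(\psi)=0$. The bump at $1/2$ ensures that $\sigma(\psi)>0$. □

### 7.5. Proof of Proposition 5.1

Keep $\Lambda$ fixed and let $t=c/\sqrt n$. Replace $f_X(x)$ and $f_\varepsilon(e)$ by the densities proportional to $f_X(x)\exp\{tm(x)\}$ and $f_\varepsilon(e)\exp(te)$. Centre the error by moving a constant of order $t$ into $m$. For small $c$, the new model satisfies (A1)–(A4) with $2B$ and has the same ratios $\alpha_j$. Its squared Hellinger distance from $P_0$ is at most $Ct^2\le1/(4n)$.

The new density of $Z$ is proportional to $f_Z(z)\exp(tz)$. In either model,
$$\int_0^1\Gamma(u)\,du=E(Z\mid0\le Z\le1)=1-\int_0^1T\{\Lambda^{-1}(z)\}\,dz .$$
The derivative of the middle term with respect to $t$ is the conditional variance of $Z$, which is bounded away from zero for small $t$. Both $\Gamma$ and $T$ therefore change by at least a constant multiple of $n^{-1/2}$ in supremum norm. The two-point argument completes the proof. □
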